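\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{probstat}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Hessian-Power Optimization Flows Can Fail to Converge\\ on Convex Semialgebraic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every real exponent $r$, Romero and Benosman rescaled the direction $-[\nabla^2 f]^r\nabla f$ so as to minimize a strongly convex cost in a prescribed finite time. We study how far strong convexity can be relaxed, by considering convex, coercive, semialgebraic $C^2$ costs whose Hessian is positive definite away from the minimizers. For $r\neq-2$, we prove that all trajectories of all such costs have finite length if and only if $r=-1$ or $0\le r\le1$. For each negative $r\notin\{-1,-2\}$, including $r=-1/2$, we construct a cost with a segment of minimizers on which an open set of trajectories have no limit. For these exponents and for all $r>1$, we construct a cost whose unique minimizer is reached along paths of infinite length. The examples are four-dimensional and have any prescribed finite order of smoothness. For $r=-2$ and $C^3$ costs, we reduce finite length to the non-oscillation of semialgebraic gradient trajectories.
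\end{abstract}

\section{Introduction}
A continuous-time optimization algorithm is usually certified by a Lyapunov function, such as the optimality gap or the norm of the gradient. Near a nondegenerate minimum, either quantity controls the state. Near a degenerate minimum, a separate argument is needed to show that the state has a limit and travels a finite distance to reach it. This matters especially for finite-time algorithms, because a path of infinite length cannot be traversed with an integrable velocity.

Two classical arguments give finite length for bounded gradient trajectories. \L ojasiewicz~\cite{Loj} treated analytic costs, and Kurdyka~\cite{Kur} treated definable costs, which include the semialgebraic ones. Absil, Mahony and Andrews~\cite{AMA} allowed descent directions whose angle with $-\nabla f$ stays away from $\pi/2$. The other argument uses convexity; see Manselli and Pucci~\cite{MP} and Daniilidis et al.~\cite{DDDL}.

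Cort\'es~\cite{Cor} obtained finite-time convergence by normalizing the gradient, and Garg and Panagou~\cite{GP} designed fixed-time gradient and Newton flows. Romero and Benosman~\cite{RB} introduced a family of flows in the direction $-[\nabla^2f]^r\nabla f$. Under local strong convexity, its members have the same exact settling time for all $r\in\R$. When the Hessian degenerates, these directions need not satisfy an angle condition.

Among negative results, the closest to ours is due to Bolte and Pauwels~\cite{BP}. They constructed a convex $C^k$ cost, with positive definite Hessian away from its minimizers, whose Newton flow ($r=-1$) does not converge. They interpolate an infinite sequence of sublevel sets, so the oscillation is built into the cost, and no semialgebraic cost can serve their purpose. More recently, Ryu~\cite{Ryu} found trajectories of infinite length for Nesterov's flow on a convex cost.

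\subsection*{Statement of Contribution}
We show that convexity and semialgebraicity together do not guarantee convergence of the flows of~\cite{RB}, although either one suffices for bounded gradient trajectories. In our examples the flow generates the oscillation itself, while the cost and the gradient norm both decrease strictly. We obtain infinite length for every $r\notin[0,1]\cup\{-1,-2\}$, and non-convergence for the negative exponents in this range. Conversely, we prove finite length for $r\in[0,1]\cup\{-1\}$ on semialgebraic costs satisfying Assumption~\ref{ass} below. The new part of this converse is $0<r<1$. The exponent $r=-2$ is settled only conditionally.

\section{Finite-Time Convergence via Finite Length}
Write $g=\nabla f$, $H=\nabla^2f$ and $S=\argmin f$. For $c>0$, $p\in[1,2)$ and $r\in\R$, the first flow of~\cite[Theorem~1]{RB} is
\begin{equation}\label{flow}
\dot x=-c\,\|g(x)\|^p\,\frac{H(x)^rg(x)}{g(x)^\top H(x)^{r+1}g(x)}.
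\end{equation}
As in~\cite{BP}, we allow the Hessian to degenerate only on $S$.

\begin{assumption}\label{ass}
$f:\R^n\to\R$ is convex, coercive and $C^2$, and $H(x)$ is positive definite for every $x\notin S$.
\end{assumption}

The right-hand side of~\eqref{flow} is then continuous on $\R^n\setminus S$, so Filippov solutions there are classical. By a \emph{trajectory} we mean a maximal forward solution in $\R^n\setminus S$. Along a trajectory, $f$ decreases and $\frac{d}{dt}\|g\|=-c\|g\|^{p-1}$. Every trajectory is therefore bounded, is defined exactly on $[0,t^\star)$ with
\[
t^\star=\frac{\|g(x(0))\|^{2-p}}{c\,(2-p)},
\]
and satisfies $\dist(x(t),S)\to0$ as $t\to t^\star$.

Thus the settling-time formula of~\cite{RB} remains valid for the gradient. The state extends to an absolutely continuous curve on $[0,t^\star]$ if and only if its length $\int_0^{t^\star}\|\dot x\|\,dt$ is finite. Without this, it cannot be continued through $t^\star$ as a Carath\'eodory or Filippov solution.

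\begin{probstat}\label{prob}
Find the exponents $r$ for which every trajectory of~\eqref{flow} has finite length, for every $n$ and every semialgebraic cost satisfying Assumption~\ref{ass}.
\end{probstat}

Length and convergence depend only on the orbits, which are those of
\begin{equation}\label{orbit}
\dot x=-H(x)^rg(x).
\end{equation}
Consequently, no other choice of positive scalar gain changes the orbits constructed below.

\section{The Range of Admissible Hessian Powers}
Our main result limits any extension of~\cite{RB} to degenerate minima.

\begin{theorem}\label{main}
Let $k\ge3$ be an integer and let $r\notin[0,1]\cup\{-1,-2\}$.
\begin{enumerate}
\item[(a)] There is a semialgebraic $C^k$ cost on $\R^4$ satisfying Assumption~\ref{ass}, with $S=\{0\}$, and a nonempty open set of initial conditions whose trajectories have infinite length.
\item[(b)] If also $r<0$, there is a semialgebraic $C^k$ cost on $\R^4$ satisfying Assumption~\ref{ass}, with $S$ a segment, and a nonempty open set of initial conditions whose trajectories have no limit as $t\to t^\star$.
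\end{enumerate}
In both cases, the open set contains points arbitrarily close to $S$.
\end{theorem}
\begin{proof}
The proof is given in Appendices~\ref{B} and~\ref{C}.
\end{proof}

The next theorem completes the solution of Problem~\ref{prob} for $r\ne-2$. In particular, Newton's exponent $r=-1$ is an isolated point of the admissible set.

\begin{theorem}\label{pos}
Let $r\in[0,1]\cup\{-1\}$, and let $f$ be semialgebraic and satisfy Assumption~\ref{ass}. Then every trajectory of~\eqref{flow} has finite length and converges to a minimizer as $t\to t^\star$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{D}.
\end{proof}

The three integer cases of Theorem~\ref{pos} are classical. For $r=0$ and $r=1$, the flow~\eqref{orbit} is the gradient flow of $f$ and of $\|g\|^2/2$, respectively. For $r=-1$, its orbits are semialgebraic curves.

For $r=-2$, the vector $g(x(t))$ itself follows a gradient flow. This links Problem~\ref{prob} to the following form of the non-oscillation conjecture~\cite{Kur}.
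\begin{quote}
(NO) If $F$ is semialgebraic and $C^2$ near $0\in\R^n$, and a solution of $\dot q=-\nabla F(q)$ tends to $0$, then for each semialgebraic set the solution is eventually always inside it or eventually always outside it.
\end{quote}
Non-oscillation theorems for analytic and for definable potentials have recently been announced~\cite{NO1,NO2}. We have not verified them and keep (NO) as a hypothesis. Theorems~\ref{main} and~\ref{pos} do not use it.

\begin{proposition}\label{two}
If \textnormal{(NO)} holds, then Theorem~\ref{pos} extends to $r=-2$ for costs of class $C^3$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{D}.
\end{proof}

\section{Worked Example: The Inverse Square Root}
We illustrate the construction for $r=-1/2$. Its first stage is a convex cost near $0\in\R^3$ with a thin valley along a parabola. In rescaled coordinates $u\in\R^2$ across the valley, the transverse Hessian is proportional to
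\[
C(u)=\diag(1,4)+\eps\nabla^2\Psi(u),
\]
where $\Psi$ is at our disposal. For a suitable bend and tilt of the valley, Lemma~\ref{base} gives the limiting transverse velocity
\[
-C^{-1/2}\left[\begin{pmatrix}1/2\\1/3\end{pmatrix}-(I+C^{1/2})^{-1}\begin{pmatrix}1\\1\end{pmatrix}\right]
=-\frac{\eps}{72}\begin{pmatrix}9\Psi_{11}+4\Psi_{12}\\2\Psi_{12}+\Psi_{22}\end{pmatrix}+O(\eps^2).
\]
For $\Psi=-20u_1^3+135u_1^2u_2-297u_1u_2^2+198u_2^3$, the leading term is the rotation $\frac34\eps(-u_2,u_1)$. Small cubic and quintic corrections trap $u$ in an annulus. The trajectory then winds infinitely often around the valley, but in circles that shrink rapidly.

The second stage adds a fourth coordinate $w$ in which the cost is almost flat, and a weak coupling that pushes $w$ up and down during each turn. The factor $H^{-1/2}$ magnifies this push so much that $w$ crosses a fixed interval on every turn. For $r>1$, a very stiff coordinate takes the place of the flat one. The amplitude then tends to zero, but its sum over the turns diverges.

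\section{Conclusions and Future Work}
The flows~\eqref{flow} share one settling time, but they behave differently at degenerate minima. For semialgebraic costs under Assumption~\ref{ass} and $r\neq-2$, finite length is guaranteed exactly when $r\in[0,1]\cup\{-1\}$.

Our examples use cutoffs, and we do not know the admissible exponents for polynomial or analytic costs. We also leave open the classification in dimensions two and three, and whether trajectories must have a limit when $r>1$ and the minimizer is not unique. The sign-based flow of~\cite{RB} is not treated here.

\appendix
\section*{Supplementary Material}

\section{Semialgebraic Functions and Matrix Functions}\label{A}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. This class is closed under composition, inversion and differentiation, and it contains cutoff functions of any finite smoothness. We use three further standard facts~\cite{BCR}.
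\begin{enumerate}
\item[(S1)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic map $\phi:(0,\rho_0]\to\R^n$ is $C^1$ for small $\rho$ and is bounded there by a power of $1/\rho$. If $\phi$ is bounded, then $\|\phi'(\rho)\|=O(\rho^{\vartheta-1})$ for some $\vartheta>0$.
\item[(S3)] If $\phi_1,\phi_2$ are continuous and semialgebraic on a compact set, and $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le M|\phi_2|^\vartheta$ for some $M,\vartheta>0$.
\end{enumerate}

For $\varphi$ analytic on $(0,\infty)$, let $\varphi[s,t]=(\varphi(s)-\varphi(t))/(s-t)$, with $\varphi[t,t]=\varphi'(t)$. Let $D=\diag(d_i)$ have entries in a compact subset of $(0,\infty)$. For small symmetric $E$, the Daleckii--Krein formula~\cite[Chapter~V]{Bha} gives, uniformly,
\begin{equation}\label{DK}
\varphi(D+E)_{ij}=\varphi(D)_{ij}+\varphi[d_i,d_j]E_{ij}+O(\|E\|^2).
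\end{equation}
Also, if $\varphi$ is holomorphic on and inside a simple contour that avoids the spectrum of a symmetric matrix $H$, and $\Pi$ is the spectral projection for the enclosed eigenvalues, then
\begin{equation}\label{contour}
\varphi(H)\Pi=\frac1{2\pi i}\oint\varphi(s)(sI-H)^{-1}\,ds.
\end{equation}

\section{A Convex Cost with Spiraling Trajectories}\label{B}
Fix $r\notin\{-2,-1,0,1\}$ and put $K=k+2$. All cutoffs below are semialgebraic, of class $C^K$, and take values in $[0,1]$. For $\alpha_1,\alpha_2\in\R^2$ and a positive definite $2\times2$ matrix $C$, define
\[
W_\varphi(C)=\varphi(C)\alpha_1+\varphi[C,1]\alpha_2,
\]
where $\varphi[C,1]$ is the function $t\mapsto\varphi[t,1]$ applied to $C$.

We first show that the planar field $-W_{t^r}(C(u))$ can rotate in a trapping annulus when $C(u)$ is a Hessian. Let $(\rho,\theta)$ be polar coordinates for $u\in\R^2$.

\begin{lemma}\label{osc}
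There are a positive definite matrix $C_0$, linearly independent vectors $\alpha_1,\alpha_2$, a polynomial $\Psi$, and a smooth function $R$ on $\mathcal A=\{1/2\le\rho\le2\}$ with $|R-\rho|\le0.1$, such that the following holds for all small $\eps>0$. With
\[
C(u)=C_0+\eps\nabla^2\Psi(u),\qquad Z(u)=-W_{t^r}(C(u)),
\]
we have $Z\cdot\nabla\theta>0$ on $\mathcal A$, $Z\cdot\nabla R>0$ on $\{R=0.9\}$, and $Z\cdot\nabla R<0$ on $\{R=1.1\}$.
\end{lemma}

\begin{proof}
Let $\omega(t)=(1-t^{-r})/(t-1)$, so that $W_{t^r}(C)=C^r(\alpha_1+\omega(C)\alpha_2)$. The function $-\omega$ is a chord slope of $t^{-r}$, whose second derivative never vanishes. Hence $\omega'$ never vanishes.

Put $\lambda_1=1$. We claim that the matrix $\mathcal L_{ij}=\omega[\lambda_i,\lambda_j]$ is nonsingular for some $\lambda_2>1$. Otherwise $\omega'(1)\omega'(t)=\omega[t,1]^2$ for all $t>1$, that is,
\[
\frac{d}{dt}\,\frac{\omega'(1)}{\omega(t)-\omega(1)}=-\frac1{(t-1)^2}.
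\]
Then $\omega$ is fractional linear, and $t^{-r}=1-(t-1)\omega(t)$ is a polynomial of degree at most two divided by one of degree at most one. This forces $-r\in\{-1,0,1,2\}$, which is excluded.

Take $C_0=\diag(\lambda_1,\lambda_2)$, $\alpha_2=(1,1)$ and $\alpha_1=-\omega(C_0)\alpha_2$. These vectors are independent because $\omega$ is injective. By~\eqref{DK}, uniformly on $\mathcal A$,
\begin{equation}\label{lin}
Z_i=\eps\,Q_i(\partial)\Psi+O(\eps^2),\qquad
Q_i(\xi)=-\lambda_i^r\,\xi_i(\mathcal L_{i1}\xi_1+\mathcal L_{i2}\xi_2).
\end{equation}
Since $\mathcal L_{11}$, $\mathcal L_{22}$ and $\det\mathcal L$ are nonzero, $Q_1$ and $Q_2$ have no common linear factor. The four cubics $\xi_jQ_i$ are therefore linearly independent. The pairing $(P,\Psi)\mapsto P(\partial)\Psi$ between forms of equal degree is nondegenerate. Thus every linear vector field equals $Q(\partial)\Psi$ for some cubic form $\Psi$, where $Q=(Q_1,Q_2)$.

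For a quintic form $\Psi_5$, let $Y=Q(\partial)\Psi_5$, and let $Y_{\rm rad}(\theta)=u\cdot Y(u)$ on the unit circle. By the divergence theorem, the mean of $Y_{\rm rad}$ is $\frac1{16}\Delta\operatorname{div}Y$. The symbol $\|\xi\|^2(\xi_1Q_1+\xi_2Q_2)$ is nonzero, so we can choose $\Psi_5$ to make this mean $-1$. For $\mu>0$, choose $\Psi$ with
\[
Q(\partial)\Psi=(-u_2,u_1)+\mu\,(u+Y(u)).
\]
Along this field, $\dot\theta=1+O(\mu)$ and $\dot\rho=\mu(\rho+\rho^3Y_{\rm rad}(\theta))$.

We finish with the usual averaging substitution~\cite{GH}. Let $B$ be a periodic primitive of $Y_{\rm rad}+1$, and let $R=\rho-\mu\rho^3B(\theta)$. Then $\dot R=\mu(R-R^3)+O(\mu^2)$. For a fixed small $\mu$, we have $|R-\rho|\le0.1$, and the field $Q(\partial)\Psi$ satisfies the three strict inequalities. By~\eqref{lin} and compactness, so does $Z$ for small $\eps$.
\end{proof}

Multiply $\Psi$ by a compactly supported cutoff equal to one for $\|u\|\le3$. Take $\eps$ small enough that Lemma~\ref{osc} applies and $C(u)\succeq C_0/2$ on $\R^2$. Let $a\ge3$ be an integer and $m>aK$ an even integer. For $x=(z,y)\in\R\times\R^2$, put
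\[
\beta=(m+2)(\alpha_2-\alpha_1),\qquad \gamma=\beta-\alpha_2,\qquad
\hat y=y-\tfrac12z^2\gamma,\qquad u=\hat y/z^a,
\]
and define
\begin{equation}\label{f0}
f_0(x)=\frac{\big(z^2+(m+1)\,\hat y^\top C_0\hat y\big)^{(m+2)/2}}{(m+1)(m+2)}
+\frac{z^{m+2}}{m+2}\,\beta\cdot\hat y+\eps z^{m+2a}\Psi(u).
\end{equation}
Here and below, terms involving $u$ are set to zero for $z\le0$. Write $g_0=\nabla f_0$ and $H_0=\nabla^2f_0$. Let $P=(-z\gamma\ \ I)$ be the Jacobian matrix of $\hat y$, so that
\begin{equation}\label{du}
du=z^{-a}P\,dx-a\,u\,dz/z.
\end{equation}

\begin{lemma}\label{base}
The function $f_0$ is semialgebraic and $C^K$, $g_0(0)=0$, and the eigenvalues of $H_0(x)$ are comparable to $\|x\|^m$ near $0$. As $z\downarrow0$ with $u$ bounded, $\hat g=(m+1)z^{-m-1}g_0$ and $\hat H=z^{-m}H_0$ satisfy
\begin{equation}\label{jet}
\hat g=\begin{pmatrix}1\\z(\alpha_1+\gamma)\end{pmatrix}+O(z^2),\qquad
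\hat H=\begin{pmatrix}1&z(\beta-C\gamma)^\top\\z(\beta-C\gamma)&C\end{pmatrix}+O(z^2),
\end{equation}
where $C=C(u)$. For any vector $\hat g$ and symmetric matrix $\hat H$ satisfying~\eqref{jet}, any real power function $\varphi$, and any $V=\varphi(\hat H)\hat g+O(z^2)$,
\begin{equation}\label{vel}
dz(V)=1+O(z^2),\qquad du(V)=z^{1-a}\big(W_\varphi(C(u))+O(z)\big).
\end{equation}
\end{lemma}

\begin{proof}
Each differentiation of the last term of~\eqref{f0} costs at most a factor $z^{-a}$, so $f_0$ is $C^K$. Clearly $g_0(0)=0$. For bounded $u$, differentiation in the coordinates $(z,\hat y)$ gives
\begin{gather*}
\partial_zf_0=\frac{z^{m+1}}{m+1}+O(z^{m+3}),\qquad
\partial_{\hat y}f_0=\frac{z^{m+2}}{m+2}\beta+O(z^{m+3}),\\
\partial_z^2f_0=z^m+O(z^{m+2}),\quad
\partial_z\partial_{\hat y}f_0=z^{m+1}\beta+O(z^{m+2}),\quad
\partial_{\hat y}^2f_0=z^mC+O(z^{m+2}).
\end{gather*}
The derivative in $z$ at fixed $y$ is $\partial_z-z\gamma\cdot\partial_{\hat y}$, and $\frac{m+1}{m+2}\beta=\alpha_1+\gamma$. This proves~\eqref{jet}, and with it the eigenvalue bounds on the support of the last term of~\eqref{f0}. Off that support, $f_0$ agrees with a polynomial whose lowest homogeneous part is a positive multiple of the $(m+2)/2$-th power of a positive definite quadratic form. The eigenvalue bounds hold there too.

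Apply~\eqref{DK} in an eigenbasis of $\diag(1,C)$. The $z$-component of $V$ is $1+O(z^2)$, and its $y$-component is
\[
z\big(\varphi(C)(\alpha_1+\gamma)+\varphi[C,1](\beta-C\gamma)\big)+O(z^2).
\]
We have $\beta-C\gamma=\alpha_2-(C-I)\gamma$ and $\varphi[C,1](C-I)=\varphi(C)-I$. Hence $PV=zW_\varphi(C)+O(z^2)$, and~\eqref{vel} follows from~\eqref{du}.
\end{proof}

From now on we multiply the field~\eqref{orbit} by $(m+1)z^{a-2-m(r+1)}$. We call the new time $s$ and denote its derivatives by primes. For $f_0$, the new field is $-z^{a-1}\hat H^r\hat g$, so
\begin{equation}\label{fast}
z'=-z^{a-1}(1+o(1)),\qquad u'=Z(u)+o(1).
\end{equation}
The next lemma states what we need from a fourth coordinate. Signs $\pm$ within one condition are to be read consistently.

\begin{lemma}\label{sweep}
Let $\ell$ be a linear form of norm one on $\R^2$. Consider a continuous vector field near
\[
\mathcal R_\delta=\{(z,u,v):0<z\le\delta,\ u\in\mathcal A,\ 0.9\le R(u)\le1.1,\ |v|\le3\}.
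\]
Suppose that, uniformly as $z\to0$, it satisfies~\eqref{fast} and
\begin{enumerate}
\item[(i)] $\pm v'\le o(1)$ where $\pm v\ge5/2$;
\item[(ii)] $\pm v'\to+\infty$ where $\pm\ell(u)\ge1/2$ and $\pm v\le1/2$.
\end{enumerate}
For small $\delta$, every solution starting in the interior of $\mathcal R_\delta$ with $|v|<1$ remains in $\mathcal R_\delta$ for all $s\ge0$. Along it, $z\to0$, $v$ has no limit, and $z^hv$ has infinite variation for $0\le h\le a-2$.
\end{lemma}

\begin{proof}
For small $\delta$, $z$ decreases, and Lemma~\ref{osc} prevents an exit through $R=0.9$ or $R=1.1$. In $\mathcal R_\delta$ we have $\|u\|\ge0.8$, and $\theta'$ lies between two positive constants. Hence there are $T,T_0>0$, independent of small $\delta$, such that each time interval of length $T$ spent in $\mathcal R_\delta$ contains an interval of length $T_0$ on which $\ell\ge1/2$, and another on which $\ell\le-1/2$. Shrink $\delta$ until the speeds in (ii) exceed $4/T_0$. Then $v$ takes a value above $1/2$ and a value below $-1/2$ in each such interval of length $T$.

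Suppose that $|v|$ first equals $3$ at time $s_1$, say $v(s_1)=3$. Then $v<1$ at some time in $[\max(0,s_1-T),s_1]$. So $v$ crosses $[5/2,3]$ upward in time at most $T$, which contradicts (i) for small $\delta$.

Finally, $(z^{2-a})'=a-2+o(1)$. Thus the solution exists for all $s\geq 0$, and $z^{a-2}$ is comparable to $1/(1+s)$. On the $i$th interval of length $T$, the variation of $z^hv$ is at least the minimum of $z^h$, hence at least a constant times $1/i$. The sum diverges.
\end{proof}

\section{Proof of the Main Result: Theorem~\ref{main}}\label{C}
We write $X=(x,w)\in\R^3\times\R$ and $v=w/z^h$, where $h$ is an integer chosen below. We first construct the costs near their minimizers, and extend them to $\R^4$ at the end.

\subsection{The coupling}
Define the nonzero vector
\[
d=-\alpha_1\quad\text{if }r>1,\qquad d=C_0^{-1}(\alpha_1-\alpha_2)\quad\text{if }r<0.
\]
Let $\ell$ be a linear form of norm one with $\ell(d)=0$. Let $L(u)=(3\|d\|-d\cdot u)/\|d\|^2$, so that $d\cdot\nabla L=-1$ and $L\ge0$ for $\|u\|\le3$. Choose a cutoff $\chi$ equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[-1/8,\infty)$. Choose a cutoff $\chi_1(u)$ equal to $1$ for $\|u\|\le2$ and to $0$ for $\|u\|\ge3$, and a cutoff $\chi_2(v)$ equal to $1$ for $|v|\le6$ and to $0$ for $|v|\ge7$. With $\ell=\ell(u)$, set
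\[
e(u,v)=\chi_1(u)\chi_2(v)L(u)\Big[-\ell v+\chi(\ell)(v-1)_+^{K+1}+\chi(-\ell)(-v-1)_+^{K+1}\Big].
\]
Then $e_{vv}\ge0$ whenever $|v|\le6$. For $\|u\|\le2$ and $|v|\le6$, the function $A=d\cdot\nabla_ue_v$ equals
\[
\ell-(K+1)\chi(\ell)(v-1)_+^K+(K+1)\chi(-\ell)(-v-1)_+^K.
\]
On this set we therefore have
\begin{align}
\pm A&\le-1/8&&\text{if }\pm v\ge2,\label{E1}\\
\pm A&\ge1/4\ \text{ and }\ e_{vv}=0&&\text{if }\pm\ell\ge1/4\text{ and }\pm v\le1.\label{E2}
\end{align}
The function $e$ does not depend on $\eps$. When $r<0$, we decrease $\eps$ so that
\begin{equation}\label{Aeps}
A_\eps:=\nabla_ue_v\cdot C(u)^{-1}(\alpha_1-\alpha_2)\quad\text{satisfies}\quad|A_\eps-A|\le1/16.
\end{equation}
The value of $\eps$ is now fixed.

\subsection{A stiff coordinate for $r>1$}
Choose an even integer $q\ge2$ with $q(r-1)\ge7$, and put
\[
j=\lfloor q(r-1)\rfloor-5\ge2,\qquad \kappa=q(r-1)-j-4\in[1,2),\qquad a=2q+j+7,\qquad h=a-2.
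\]
Take an integer $M$ so large that $m=(q+4)M-4>aK$. Define
\[
f=f_0(x)+G+E,\qquad G=\frac1{2M}\big(w^2+\|X\|^{q+4}\big)^M,\qquad E=z^{m+2a+j}e(u,v).
\]
This function is semialgebraic and $C^K$, and $\nabla f(0)=0$. As $z\downarrow0$ with $(u,v)$ bounded,
\begin{gather*}
G_x=O(z^{m+3}),\qquad G_{xx}=O(z^{m+2}),\qquad G_{ww}=z^{m-q}(1+o(1)),\\
G_w=O(z^{m+q+j+5}),\qquad G_{xw}=O(z^{m+q+j+4}),\\
E_x=O(z^{m+a+j}),\qquad E_{xx}=O(z^{m+j}),\qquad E_{ww}=O(z^{m+j+4}),\qquad E_w=z^{m+a+j+2}e_v.
\end{gather*}
Normalize the derivatives of $f$ as in Lemma~\ref{base}:
\[
\mathcal H=z^{-m}\nabla^2f=\begin{pmatrix}\hat H&b\\b^\top&\tau\end{pmatrix},\qquad
\mathcal G=(m+1)z^{-m-1}\nabla f=\begin{pmatrix}\hat g\\O(z^{q+j+4})\end{pmatrix}.
\]
The blocks $\hat H$ and $\hat g$ still satisfy~\eqref{jet}. Moreover, using~\eqref{du},
\[
\tau=z^{-q}(1+o(1)),\qquad b=z^{j+2}\big(P^\top\nabla_ue_v+O(z^2)\big).
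\]
Thus $\nabla^2f\succ0$ on the support of $E$ for small $z>0$. Off that support, $f_0$ is convex near $0$ and $\nabla^2G\succ0$ for $X\ne0$. So $\nabla^2f\succ0$ on a punctured neighborhood of $0$.

The largest eigenvalue of $\mathcal H$ is $\lambda=z^{-q}(1+o(1))$. It has the eigenvector $\nu=(\zeta,1)$, where $\zeta=(\lambda I-\hat H)^{-1}b=O(z^{q+j+2})$. Since $(\lambda I-\hat H)^{-1}=\lambda^{-1}(I+O(z^2))$ and $P\hat g=z\alpha_1+O(z^2)$, we get
\[
\nu\cdot\mathcal G=z^{q+j+3}\big(\alpha_1\cdot\nabla_ue_v+o(1)\big)=-z^{q+j+3}(A+o(1)).
\]
The other three eigenvalues lie in a fixed compact subset of $(0,\infty)$. On a fixed contour around that subset, the resolvents of $\mathcal H$ and $\diag(\hat H,\tau)$ are bounded and differ by $O(\|b\|)=O(z^4)$. By~\eqref{contour},
\[
-\mathcal H^r\mathcal G=z^{-1-\kappa}(A+o(1))\,\nu-(\hat H^r\hat g,0)+O(z^4).
\]
The $x$-component of the first term is $O(z^{q+j+1-\kappa})=O(z^3)$. In the time $s$ we have $X'=-z^{a-1}\mathcal H^r\mathcal G$, so~\eqref{vel} gives~\eqref{fast}. Also,
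\[
v'=z^{-h}w'-hv\,z'/z=z^{-\kappa}(A+o(1)).
\]
By~\eqref{E1} and~\eqref{E2}, Lemma~\ref{sweep} applies, and $w=z^hv$ has infinite variation.

\subsection{A flat coordinate for $r<0$}
Take $a=3$ and an even $m>3K$. Let $h=1$ for part (a) and $h=0$ for part (b). Fix an integer $J\ge\max(1,1/|r|)$. For a large integer $N$, let
\[
E(x,w)=z^Ne(u,v)+\|x\|^{2JN}w^2,\qquad |w|<10.
\]
For $i=1,2$, we write $O^*(\|x\|^{iN})$ for $O(\|x\|^{iN-N_0})$, where $N_0$ does not depend on $N$. The implied constant may depend on $N$. We fix $N$ large compared with the finitely many exponents $N_0$ that occur, and then take $\|x\|$ small.

\paragraph{The cost.}
Adding $E$ directly to $f_0$ need not preserve convexity. We instead subtract it from the Legendre transform of $f_0$, which amounts to the following definition. Put
\[
D=H_0^{-1}\nabla_xE,\qquad \Gamma(x,w)=(x-D(x,w),w),
\]
with $D(0,w)=0$. By Lemma~\ref{base}, the derivatives of $H_0^{-1}$ up to order $k$ are bounded by a fixed power of $1/\|x\|$. Thus $D$ and its derivatives up to order $k$ are $O^*(\|x\|^N)$. For small $\|x\|$, the map $\Gamma$ is therefore a semialgebraic $C^k$ diffeomorphism. It fixes the axis $x=0$, and its image contains a cylinder $\{\|x\|<\delta_1,\ |w|<10\}$. Define $\tilde f$ there by
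\[
\tilde f\circ\Gamma=f_0-g_0\cdot D+E.
\]
The differential of the right-hand side is $g_0\cdot(dx-dD)+E_w\,dw$. Hence
\begin{equation}\label{leg}
\nabla\tilde f\circ\Gamma=(g_0,E_w).
\end{equation}
Let $\mathcal H=\nabla^2\tilde f\circ\Gamma$ and $\xi=D_w=H_0^{-1}\nabla_xE_w$. Differentiating~\eqref{leg} gives
\begin{equation}\label{hess}
\mathcal H=\diag(H_0,0)+O^*(\|x\|^N),\qquad
\mathcal H\begin{pmatrix}-\xi\\1\end{pmatrix}=\begin{pmatrix}0\\E_{ww}\end{pmatrix}.
\end{equation}
The first derivatives of the remainder satisfy the same bound. For small $x\ne0$, the upper left block $\mathcal H_{xx}$ is positive definite. By the second identity, its Schur complement is exactly $E_{ww}$. So $\mathcal H\succ0$, except possibly where $(u,v)$ lies in the support of $e$ and $|v|>6$.

To handle that region, set
\[
f=\tilde f+\Omega,\qquad \Omega(X)=\big(\|X\|-4z^h\big)_+^{k+1},
\]
where $z^0=1$. The function $\Omega$ is convex, semialgebraic and $C^k$. Its Hessian is positive definite wherever $\Omega>0$: the Hessian of $\|X\|-4z^h$ vanishes only in the radial direction, and the radial derivative of this function is then positive. In the exceptional region, $\|X\|\ge5z^h$, even after applying $\Gamma$. There $\nabla^2\Omega$ is at least a positive constant times $z^{k-1}I$, by compactness if $h=0$ and by homogeneity if $h=1$. This dominates the possible negative part of $\mathcal H$, which is $O^*(z^N)$.

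On the axis, $\nabla\tilde f$ and $\nabla^2\tilde f$ vanish. Thus $f$ is convex on a thin cylinder, its gradient vanishes on
\[
S=\{x=0,\ \Omega=0\}=\begin{cases}\{0\},&h=1,\\ \{0\}\times[-4,4],&h=0,\end{cases}
\]
and its Hessian is positive definite elsewhere. There are no other minimizers, because a minimizer with positive definite Hessian would be unique.

\paragraph{The flow.}
For $u\in\mathcal A$, $|v|\le7/2$ and small $z>0$, the function $\Omega$ vanishes near $\Gamma(x,w)$. We may therefore work with $\tilde f$.

By~\eqref{hess}, $\mathcal H$ has three eigenvalues comparable to $\|x\|^m$ and one eigenvalue $\lambda=O^*(\|x\|^N)$. Compare $\mathcal H$ with $\diag(H_0,0)$ in~\eqref{contour}, using contours whose length and distance from the spectrum are comparable to $\|x\|^m$. The contour around $\lambda$, with $\varphi=1$, gives an eigenvector $\nu=(-\zeta,1)$ such that $\zeta$ and its first derivatives are $O^*(\|x\|^N)$. The same bounds hold for the vector $\eta$ defined by $(d\Gamma)^{-1}\nu=(\eta,1)$. The contour around the other eigenvalues, with $\varphi=t^r$, shows that the field~\eqref{orbit}, pulled back by $\Gamma$, is
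\begin{equation}\label{split}
-\lambda^r\,\frac{\nu\cdot(g_0,E_w)}{\|\nu\|^2}\,(\eta,1)-(H_0^rg_0,0)+O^*(z^N).
\end{equation}

We compute the first coefficient. Combining $\mathcal H\nu=\lambda\nu$ with the second identity in~\eqref{hess} gives
\[
\lambda(1+\zeta\cdot\xi)=E_{ww},\qquad \mathcal H_{xx}(\zeta-\xi)=\lambda\zeta.
\]
Hence $\lambda=E_{ww}(1+o(1))>0$ and $\zeta=\xi+O^*(z^{2N})$. It follows that
\[
\nu\cdot(g_0,E_w)=E_w-\nabla_xE_w\cdot H_0^{-1}g_0+O^*(z^{2N}).
\]
Here $E_w=z^{N-h}e_v+2\|x\|^{2JN}w$, and the second summand contributes only $O^*(z^{2N})$. Also $H_0^{-1}g_0=\frac{z}{m+1}\hat H^{-1}\hat g$ and $W_{1/t}(C)=C^{-1}(\alpha_1-\alpha_2)$. By~\eqref{vel} with $a=3$, the derivative through $u$ dominates, and
\begin{equation}\label{force}
\nu\cdot(g_0,E_w)=-\frac{z^{N-h-1}}{m+1}\,\big(A_\eps+o(1)\big).
\end{equation}

The first term of~\eqref{split} can be so large that even its $x$-component is not negligible. We remove this component by a change of coordinates. Let $\pi(x,w)$ be the value at $w=0$ of the solution of $dx/dw=\eta(x,w)$ through $(x,w)$. For small $x\neq0$, the map $(x,w)\mapsto(\pi,w)$ is a $C^1$ change of coordinates, whose inverse is obtained by integrating the same equation from $w=0$. The bounds on $\eta$ and Gr\"onwall's inequality give
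\[
\pi=x+O^*(\|x\|^N),\qquad d\pi=dx+O^*(\|x\|^N),
\]
while $d\pi$ annihilates $(\eta,1)$ by construction. So~\eqref{split} yields $\dot\pi=-H_0^rg_0+O^*(z^N)$.

Now compute $(z,u,v)$ from $(\pi,w)$ instead of $(x,w)$. This changes these coordinates, and the coefficients of~\eqref{du}, by $O^*(z^N)$. In the time $s$, we obtain~\eqref{fast} from Lemma~\ref{base}. Equations~\eqref{split} and~\eqref{force} give
\[
v'=\lambda^rz^{N-2h-m(r+1)}\big(A_\eps+o(1)\big)+o(1).
\]
Condition (i) of Lemma~\ref{sweep} follows from~\eqref{E1} and~\eqref{Aeps}. In the region of condition (ii), the old coordinates satisfy the hypothesis of~\eqref{E2} for small $z$. Thus $\pm A_\eps\ge3/16$ and $e_{vv}=0$, so $\lambda=2z^{2JN}(1+o(1))$. Since $Jr\le-1$, the factor $\lambda^r$ is at least a constant times $z^{-2N}$. This proves (ii) for large $N$.

Both changes of coordinates preserve $w$. By Lemma~\ref{sweep}, $w$ has infinite variation when $h=1$ and has no limit when $h=0$.

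\subsection{Extension to $\R^4$}
In each case, we have a convex semialgebraic $C^k$ function $f$ on a cylinder $\{\|x\|<\delta_1,\ |w|<\delta_2\}$, with positive definite Hessian off $S$. When $r<0$, we have $\delta_2=10$. Let $U=4\|x\|^2/\delta_1^2+4w^2/\delta_2^2$. The set $\{U<1\}$ contains $S$ and, for small $\delta$, the solutions given by Lemma~\ref{sweep}. Choose a cutoff $\chi_3$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$, and replace $f$ by
\[
\chi_3(U)f+M'(U-1)_+^{k+1}.
\]
This function is defined on $\R^4$, is coercive, semialgebraic and $C^k$, and agrees with $f$ on $\{U\le1\}$. Its Hessian is positive definite on $\{1<U\le2\}$ and on $\{U\ge3\}$. By compactness, the same holds on $\{2\le U\le3\}$ for large $M'$. Hence it satisfies Assumption~\ref{ass}, with the same set $S$.

The solutions from Lemma~\ref{sweep} approach $S$, so they are reparametrizations of entire trajectories of~\eqref{flow}. These trajectories are unique because $k\ge3$. Their initial conditions form a nonempty open set in which $z$ can be arbitrarily small. This proves Theorem~\ref{main}.\qed

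\section{Proofs of Theorem~\ref{pos} and Proposition~\ref{two}}\label{D}
Normalize $\min f=0$. Fix a trajectory, and let $\mathcal K=\{f\le f(x(0))\}$, a compact set containing it. It suffices to prove finite length, since $\dist(x(t),S)\to0$.

\paragraph{The case $0\le r\le1$.}
For $x\notin S$, the quantity $\|t(H+tI)^{-1}g\|$ increases strictly from $0$ to $\|g\|$ as $t$ goes from $0$ to $\infty$. Let $\Lambda(x)$ be the value of $t$ at which it equals $\|g\|/2$. The function $\Lambda$ is positive, continuous and semialgebraic. By the triangle inequality, $\|H(H+\Lambda I)^{-1}g\|\ge\|g\|/2$.

For $\sigma>0$ we have $\sigma/(1+\sigma)\le\sigma^r\le1+\sigma$. Applying these inequalities to the eigenvalues of $H/\Lambda$ gives
\[
\|H^rg\|\ge\tfrac12\Lambda^r\|g\|,\qquad
\|H^rg\|^2\le\Lambda^r\big(g^\top H^rg+\Lambda^{-1}g^\top H^{r+1}g\big).
\]
Divide the second inequality by the first. Since $\dot x$ is a positive multiple of $-H^rg$, we obtain
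\begin{equation}\label{length}
\|\dot x\|\le\frac2{\|g\|}\Big(-\frac{d}{dt}f\Big)+\frac2\Lambda\Big(-\frac{d}{dt}\|g\|\Big).
\end{equation}
By convexity and (S3), $f\le\|g\|\dist(x,S)\le M\|g\|f^\vartheta$ on $\mathcal K$. Thus $1/\|g\|\le Mf^{\vartheta-1}$, and the first term of~\eqref{length} is integrable.

For the second term we adapt Kurdyka's selection argument~\cite{Kur}. For small $\rho>0$, the set $\{x\in\mathcal K:\|g(x)\|=\rho\}$ is compact and nonempty. By (S1), choose a minimizer $\phi(\rho)$ of $\Lambda$ on it, with $\phi$ semialgebraic. Write $g(\phi(\rho))=\rho\,\nu(\rho)$, where $\|\nu\|=1$. Differentiation gives $\nu=H\phi'-\rho\nu'$. Therefore, at the point $\phi(\rho)$,
\[
\tfrac12=\|\Lambda(H+\Lambda I)^{-1}\nu\|\le\Lambda\|\phi'\|+\rho\|\nu'\|.
\]
By (S2), $\rho\|\nu'\|\to0$ and $\|\phi'\|$ is integrable near $0$. Hence $1/\Lambda(x)\le4\|\phi'(\rho)\|$ whenever $x\in\mathcal K$ and $\rho=\|g(x)\|$ is small. As $\|g\|$ decreases along the trajectory, the second term of~\eqref{length} is integrable too.

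\paragraph{The case $r=-1$.}
The map $\nabla f$ is injective off $S$. Indeed, equal gradients at two distinct points would make $f$ affine on the segment between them, contradicting $H\succ0$. Since $\dot g$ is a negative multiple of $g$, the trajectory is a monotone reparametrization of
\[
\rho\mapsto(\nabla f)^{-1}\big(\rho\,g(x(0))\big),\qquad 0<\rho\le1.
\]
This bounded semialgebraic $C^1$ curve has finite length by (S2). Theorem~\ref{pos} is proved.\qed

\paragraph{The case $r=-2$, assuming (NO).}
Let $f$ be $C^3$. By injectivity and the inverse function theorem, $\nabla f$ is a $C^2$ diffeomorphism from $\R^n\setminus S$ onto its image. A coercive convex function grows at least linearly, so this image contains a punctured neighborhood of $0$ with bounded preimage. On that neighborhood, $F=f\circ(\nabla f)^{-1}$ is semialgebraic and $C^2$, and
\[
0<F(q)=O(\|q\|),\qquad \nabla F(q)=H^{-1}q.
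\]
Along~\eqref{orbit}, the vector $q=g(x)$ therefore satisfies $\dot q=-\nabla F(q)$ and tends to $0$.

By (S2), applied to maxima over spheres, the first two derivatives of $F$ are bounded by a power of $1/\|q\|$. For a large integer $M$, the function $F^M$ thus extends to a semialgebraic $C^2$ function near $0$, with the same gradient orbits as $F$ away from $0$. The sign of each component of $\dot x=-H^{-2}q$ is a semialgebraic function of $q$, so by (NO) it is eventually constant. Each coordinate of $x$ is then bounded and eventually monotone, and the trajectory has finite length. This proves Proposition~\ref{two}.\qed

\end{document}
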